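# A Counting Proof of the Critical Edge Set Characterization for Minimum Spanning Tree Interdiction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the game in which an attacker deletes edges from a connected weighted graph so that no spanning tree of weight below a threshold $r$ survives. Wei, Walteros, and Mahdavi Pajouh modeled this game with covering constraints over critical edge sets, which are the forests whose extensions to spanning trees all weigh less than $r$. Their central structural theorem states that an edge set satisfies these constraints exactly when it contains a successful attack that leaves the graph connected. We prove this theorem by choosing one extremal forest and counting edges. The proof constructs the attack explicitly and needs no induction, exchange argument, or duality. We also obtain their bound on the number of constraints from a single edge exchange. Finally, we show that the direction proved by counting holds for every nonempty family of sets of equal size, and that the converse holds for all weights and thresholds exactly when that family consists of the bases of a matroid.

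**Keywords:** Network Interdiction, Minimum Spanning Tree, Supervalid Inequalities, Set Covering, Matroids.

## 1 Introduction and Motivation

We consider a game between two players on a weighted graph. An *attacker* pays to delete edges, after which a *defender* selects the lightest spanning tree that is left. The attacker succeeds if that tree weighs at least $r$, or if no spanning tree is left, and wishes to succeed at minimum cost.

Successful attacks are therefore of two kinds. Those that disconnect the graph are easy to handle, since for positive deletion costs the cheapest one is a minimum cut. The difficulty lies with those that keep the graph connected. Wei et al. (2021) designed the *critical edge set formulation* to search among the latter, and proved that its solutions are precisely these attacks and their supersets. This characterization, their Theorem 9, is the core of the analysis that they single out as a key result, and it describes the formulation that performed best in their experiments. It is the theorem that we reprove here. Statement numbers from that paper refer to its preprint version.

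### 1.1 Previous Work

Minimum spanning tree interdiction is NP-hard, both with a deletion budget (Frederickson and Solis-Oba 1999) and with a target weight (Bazgan et al. 2013). For the budgeted version, Zenklusen (2015) obtained the first constant approximation factor. Linhares and Swamy (2017) lowered the factor to 4, and Luo et al. (2026) lowered it to $2+\epsilon$ for every fixed $\epsilon>0$.

Among exact methods, Israeli and Wood (2002) used supervalid inequalities for shortest path interdiction. Such inequalities may discard feasible solutions that are no better than an incumbent. The critical edge set constraints are of this type, with a minimum cut as the incumbent. Weninger and Fukasawa (2024) later gave a branch-and-bound algorithm that applies to arbitrary matroids.

The proof of the characterization by Wei et al. (2021) is indirect. Given a supposed counterexample $S$, it considers all ways of selecting one edge outside $S$ from each minimal successful attack that preserves connectivity. It first shows that every selection contains a cycle. It then reaches a contradiction by induction on the number of cycles, using an exchange lemma and an inner iteration that repairs the selection. A second induction, on the number of minimal cuts in a similar selection, yields their Theorem 10 and the resulting bound on the number of constraints.

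The closest later work is that of Wei and Walteros (2025), who derive supervalid inequalities from bipartitions of the attacker's strategies in general binary interdiction games, including games on greedoids. Our description of that paper rests on its abstract and on the account of Weninger and Fukasawa (2024); our step-by-step comparison is with Wei et al. (2021). The characterization can also be read as a blocking relation in the sense of Edmonds and Fulkerson (1970). Their duality gives a covering description by *all* sets that meet every successful attack preserving connectivity. It leaves open the main point, which is that the forests among these sets suffice.

Our ingredients are classical. Splitting a spanning tree into its edges inside and between the parts of a vertex partition is standard, and Luo et al. (2026) use it for interdiction. The exchange in our Theorem 2 is the graphic case of the symmetric exchange property of Brualdi (1969). Wei et al. (2021) already test whether a forest is critical by computing its heaviest extension.

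### 1.2 Our Contributions

The characterization and the bound are due to Wei et al. (2021). This paper contributes the following.

1. We give a direct proof of their Theorem 9. The required attack is $S\setminus T$ for one suitable spanning tree $T$, and a single count verifies it. Their Theorem 8, which the original proof uses as an input, becomes a corollary.

2. We prove their Theorem 10 and Corollary 3 with one exchange. The tree whose existence they establish can be taken to be any heaviest extension of the given minimal critical edge set.

3. We draw two consequences from the counting proof. Two runs of Kruskal's algorithm test any integer point of the formulation, and the direction that originally required induction holds for any nonempty family of sets of equal size.

Section 2 sets up the problem, Section 3 states the results, and Section 4 concludes. Complete proofs appear in Appendix A, and none relies on a result of Wei et al. (2021). Their separate results on the bi-level relaxation and on facets are outside our scope.

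## 2 Problem Definition

Let $G=(V,E)$ be a finite connected graph with $n$ vertices and real edge weights $w_e$, and let $r$ be a real number. For $S\subseteq E$, write $w(S)=\sum_{e\in S}w_e$ and $G-S=(V,E\setminus S)$. We identify forests and spanning trees with their edge sets, and abbreviate $S\cup\{e\}$ and $S\setminus\{e\}$ as $S+e$ and $S-e$.

Let $\Omega_G$ be the family of spanning trees of $G$, and let $\Omega_G[K]$ consist of those that contain $K$. A spanning tree is *critical* if it weighs less than $r$, and $\Omega_G^r$ denotes the family of critical spanning trees.

A set $X\subseteq E$ is a *feasible strategy* if every spanning tree disjoint from $X$ weighs at least $r$. It is an *edge cut* if $G-X$ is disconnected, that is, if it meets every spanning tree. Edge cuts are feasible, and so are supersets of feasible strategies. Given costs $c_e>0$, the attacker seeks a feasible strategy of least total cost.

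The proof of the main theorem uses only two elementary facts about graphs.

**(F1)** Every spanning tree has $n-1$ edges.

**(F2)** Every forest in a connected graph is contained in a spanning tree of that graph.

Wei et al. (2021) further assume that $G$ is simple, that the weights are nonnegative rationals, that every edge lies in a critical spanning tree, and that $r$ is strictly between the minimum and maximum spanning tree weights. We need none of these assumptions.

## 3 Critical Edge Sets Formulation

**Definition 1 (Critical edge set; Wei et al. 2021)** *A set $K\subseteq E$ is* critical *if $\emptyset\neq\Omega_G[K]\subseteq\Omega_G^r$. The family of inclusion-minimal critical edge sets is denoted by $\tilde\Lambda_G^r$.*

Every critical edge set is a forest. By (F2), a forest fails to be critical exactly when it lies in a spanning tree of weight at least $r$. The critical edge set formulation is

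$$
\begin{aligned}
\text{(CES):}\quad \min\ & \sum_{e\in E}c_ex_e\\
\text{s.t.}\ & \sum_{e\in K}x_e\ge 1 && \forall K\in\tilde\Lambda_G^r,\\
& x_e\in\{0,1\} && \forall e\in E.
\end{aligned}
$$

We call $S\subseteq E$ *CES-feasible* if its incidence vector satisfies these constraints. Every critical edge set contains a minimal one, so $S$ is CES-feasible if and only if it meets every critical edge set.

### 3.1 A Characterization of the Solution Space

The main theorem is the following.

**Theorem 1 (Wei et al. 2021, Theorem 9)** *A set $S\subseteq E$ is CES-feasible if and only if it contains a feasible strategy that is not an edge cut.*

The substance of the theorem is that a CES-feasible set can give back enough edges to reconnect the graph without admitting a critical spanning tree. To find these edges, we take a minimum spanning forest $F$ of $G-S$. Since $S$ misses $F$, this forest extends to a spanning tree $T$ of weight at least $r$. We give back the edges of $T\setminus F$. There are so few of them that every surviving spanning tree must use them all, and its remaining edges cannot weigh less than $F$.

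As an illustration, take a triangle with edges $e_1,e_2,e_3$ of weights $1,2,4$. Join a fourth vertex to two of its corners by edges $e_4,e_5$ of weights $1,3$. Let $r=6$ and $S=\{e_4,e_5\}$. Then $F=\{e_1,e_2\}$ and $T=F+e_5$. The strategy $S\setminus T=\{e_4\}$ leaves three spanning trees, of weights $6$, $8$, and $9$. The weight of $F$ matters: starting from $\{e_2,e_3\}$ would allow us to give back $e_4$ instead, leaving a tree of weight $4$.

Theorem 1 shows that the attacker may solve (CES), compute a minimum-cost edge cut, and keep the cheaper solution.

**Corollary 1 (Wei et al. 2021, Theorem 8)** *The feasible strategies are exactly the edge cuts together with the CES-feasible sets.*

We next compare the number of constraints in (CES) with the number of critical spanning trees. The following is an explicit form of Theorem 10 of Wei et al. (2021).

**Theorem 2** *Let $K\in\tilde\Lambda_G^r$, and let $T$ have maximum weight in $\Omega_G[K]$. Then $K$ is the only minimal critical edge set contained in $T$.*

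**Corollary 2 (Wei et al. 2021, Corollary 3)** $|\tilde\Lambda_G^r|\le|\Omega_G^r|$.

### 3.2 Separating Integer Solutions

The construction also decides whether a given set is CES-feasible, even when that set disconnects the graph.

**Corollary 3** *For any $S\subseteq E$, two runs of Kruskal's algorithm produce either a critical edge set disjoint from $S$, or a feasible strategy contained in $S$ that is not an edge cut. The second outcome occurs if and only if $S$ is CES-feasible.*

The critical edge set in the first outcome need not be minimal. Its covering inequality is nevertheless valid for (CES) and violated by $S$.

### 3.3 Other Families of Structures

The two directions of Theorem 1 rest on different properties of spanning trees. Let $\mathcal B$ be a nonempty family of $k$-element subsets of a finite set $E$. In the definitions above, read "member of $\mathcal B$" for "spanning tree," "subset of a member" for "forest," and "set meeting every member" for "edge cut."

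**Proposition 1** *For any such family $\mathcal B$, the following hold.*

1. *For all real weights and thresholds, every CES-feasible set contains a feasible strategy that is not an edge cut.*
2. *The converse holds for all real weights and thresholds if and only if $\mathcal B$ is the family of bases of a matroid.*

Part 1 applies, for instance, to the perfect matchings or the Hamiltonian cycles of a graph that has at least one.

## 4 Concluding Remarks

We derived the characterization of the critical edge set formulation from two facts: spanning trees have equal size, and forests extend to spanning trees. The first gives the direction that was originally proved by induction and exchange, and the second gives its converse.

Proposition 1 also shows where care is needed in other interdiction games. When the defender's structures have equal size but are not the bases of a matroid, every solution of the analogous formulation is still a successful attack. For some weights and thresholds, however, that formulation excludes a successful attack that leaves a structure intact.

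## A Mathematical Proofs

**Theorem 1** *A set $S\subseteq E$ is CES-feasible if and only if it contains a feasible strategy that is not an edge cut.*

*Proof.* For sufficiency, let $X\subseteq S$ be a feasible strategy that is not an edge cut. By (F2), any forest disjoint from $S$ extends to a spanning tree of the connected graph $G-X$. This tree weighs at least $r$, so the forest is not critical. Hence $S$ meets every critical edge set.

For necessity, let $S$ be CES-feasible. Among the forests in $E\setminus S$ with the most edges, choose one of least weight and call it $F$. Since $F$ is disjoint from $S$, it is not critical, so some spanning tree $T\supseteq F$ has $w(T)\ge r$. Put
$$X=S\setminus T.$$
This subset of $S$ is disjoint from $T$, so it is not an edge cut.

To see that $X$ is feasible, let $U$ be any spanning tree disjoint from $X$. Then $U\setminus S$ is a forest in $E\setminus S$, and $U\cap S\subseteq T\cap S\subseteq T\setminus F$. By (F1),
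$$n-1=|U\setminus S|+|U\cap S|\le|F|+|T\setminus F|=n-1. \tag{1}$$
Equality forces $|U\setminus S|=|F|$ and $U\cap S=T\setminus F$. The choice of $F$ now gives
$$w(U)=w(U\setminus S)+w(T\setminus F)\ge w(F)+w(T\setminus F)=w(T)\ge r. \tag{2}$$
Thus $X$ is feasible. $\square$

**Corollary 1** *The feasible strategies are exactly the edge cuts together with the CES-feasible sets.*

*Proof.* Edge cuts are feasible. By Theorem 1, a CES-feasible set contains a feasible strategy and is therefore feasible. Conversely, a feasible strategy that is not an edge cut is CES-feasible by the same theorem. $\square$

**Theorem 2** *Let $K\in\tilde\Lambda_G^r$, and let $T$ have maximum weight in $\Omega_G[K]$. Then $K$ is the only minimal critical edge set contained in $T$.*

*Proof.* Fix $e\in K$. By minimality, the forest $K-e$ lies in a spanning tree $U$ with $w(U)\ge r$. Since $K$ is critical, $e\notin U$.

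The path in $U$ between the ends of $e$ has an edge $f$ joining the two components of $T-e$. Hence both $T-e+f$ and $U-f+e$ are spanning trees. The latter contains $K$, because $f\notin T-e$ and $K-e\subseteq T-e$. It therefore weighs at most $w(T)$, and
$$w(T-e+f)=w(T)+w(U)-w(U-f+e)\ge w(U)\ge r.$$
So no subset of $T-e$ is critical. As this holds for every $e\in K$, each critical edge set contained in $T$ contains $K$, and a minimal one equals $K$. $\square$

**Corollary 2** $|\tilde\Lambda_G^r|\le|\Omega_G^r|$.

*Proof.* Assign to each $K\in\tilde\Lambda_G^r$ a tree of maximum weight in $\Omega_G[K]$. That tree is critical because $K$ is, and the assignment is injective by Theorem 2. $\square$

**Corollary 3** *For any $S\subseteq E$, two runs of Kruskal's algorithm produce either a critical edge set disjoint from $S$, or a feasible strategy contained in $S$ that is not an edge cut. The second outcome occurs if and only if $S$ is CES-feasible.*

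*Proof.* Among the forests of a graph with the most edges, the algorithm of Kruskal (1956) finds one of least weight, or one of greatest weight if the edge order is reversed. Run it on $G-S$ to obtain the forest $F$ in the proof of Theorem 1. Then run it in reverse order on $G$ with $F$ contracted, and add $F$ to the result. This gives a tree $T$ of maximum weight in $\Omega_G[F]$.

If $w(T)<r$, then $F$ is critical and disjoint from $S$, so $S$ is not CES-feasible. If $w(T)\ge r$, then (1) and (2) show that $S\setminus T$ is feasible. It is not an edge cut, so $S$ is CES-feasible by Theorem 1. $\square$

**Proposition 1** *For any nonempty family $\mathcal B$ of $k$-element subsets of a finite set $E$, with the conventions of Section 3.3, the following hold.*

1. *For all real weights and thresholds, every CES-feasible set contains a feasible strategy that is not an edge cut.*
2. *The converse holds for all real weights and thresholds if and only if $\mathcal B$ is the family of bases of a matroid.*

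*Proof.* For part 1, a forest now lies in a member of $\mathcal B$ by definition. The necessity proof of Theorem 1 therefore applies with $k$ in place of $n-1$.

For part 2, we use two standard facts (Oxley 2006). First, for any independent set $K$ and basis $B$ of a matroid, $K$ extends to a basis contained in $K\cup B$. This replaces (F2) in the sufficiency proof of Theorem 1, so the converse holds for matroids. Second, a nonempty family $\mathcal B$ is the family of bases of a matroid if, for all $B_1,B_2\in\mathcal B$ and $e\in B_1\setminus B_2$, some $f\in B_2\setminus B_1$ satisfies $B_1-e+f\in\mathcal B$.

Suppose that the converse always holds, and take such $B_1$, $B_2$, and $e$. Let $A=(B_1-e)\cup B_2$. Give weight $1$ to the elements of $A$ and weight $0$ to all others, and set $r=k$. Then $E\setminus A$ is a feasible strategy disjoint from $B_2$, so it is CES-feasible. It is also disjoint from $B_1-e$, which is therefore not critical. Hence $B_1-e$ lies in a member of weight at least $k$, and that member must be contained in $A$. Since $e\notin A$, it has the form $B_1-e+f$ with $f\in B_2\setminus B_1$. $\square$

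## B Notation Table

| Symbol | Meaning |
|---|---|
| $G=(V,E)$, $n$ | connected graph and its number of vertices |
| $G-S$ | graph left after deleting the edges of $S$ |
| $w(S)$, $r$ | total weight of $S$; the attacker's threshold |
| $\Omega_G$ | spanning trees of $G$ |
| $\Omega_G[K]$ | spanning trees containing $K$ |
| $\Omega_G^r$ | spanning trees of weight less than $r$ |
| $\tilde\Lambda_G^r$ | inclusion-minimal critical edge sets |
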